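\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Refl}{\textsc{Reflect}}
\newcommand{\Short}{\textsc{ShortReflect}}
\newcommand{\Fermat}{\textsc{FermatReflect}}

\title{Reflection Centers for Memoryless Coordinate-Free Consensus:\\
Optimal Contraction with a Broadcaster and\\
Faster Contraction in Non-Split Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast nodes with values in $\R^d$ can converge to a common point
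in the convex hull of their inputs when the network changes in every round.
The algorithms are deterministic, memoryless, anonymous and coordinate-free.

For networks in which, in every round, some node is heard by all nodes, we
determine the optimum in every dimension. A new update rule shrinks the radius
of the smallest enclosing ball by Jung's constant $J_d=\sqrt{d/(2(d+1))}$ in
every round. This improves the factor $1/\sqrt2$ of BallMidpoint and meets the
lower bound of Berber Aab, Melnyk and Schmid (2026). Over networks of arbitrary
size, the best worst-case contraction in $T$ rounds is therefore exactly
$J_d^T$, for all $d$ and $T$.

For general non-split networks, related rules shrink the diameter in every
round by $\sqrt{2d^2/((d+1)(3d+1))}$ for $d\ge3$, and by
$\sqrt3\sin20^\circ\approx0.592$ for $d=2$, where the known lower bound on the
rate is $1/\sqrt3\approx0.577$. This improves the bounds of BallMidpoint and
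Centroid in every dimension $d\ge2$. As a guarantee for each single round it
is nearly optimal: no measurable convex combination algorithm, even with
identifiers, coordinates and memory, can guarantee a diameter factor below
$\sqrt{2d^2/((d+1)(3d+2))}$.
\end{abstract}

\section{Introduction}

In asymptotic agreement, each node of a distributed system holds a value and
repeatedly replaces it by a combination of the values it hears, with the aim
that all values approach one limit. In applications such as robot rendezvous
and collaborative learning, the values are vectors, and the limit should lie in
the convex hull of the inputs~\cite{MHVG15}. The efficiency of an algorithm is
measured by its contraction, the factor by which it reduces the spread of the
values in a round.

We consider dynamic networks, where an adversary picks a directed communication
graph for each round. A graph is \emph{non-split} if any two nodes hear from a
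common node. This is the central model of the area, because every network model
that is given by a set of graphs and admits asymptotic agreement can simulate
it~\cite{CFN15}. An important special case is that of a \emph{broadcaster}, a
node that is heard by everybody. The broadcaster may change in every round, and
the nodes are not told which node it is. The same geometry, a point common to
all views, underlies recent algorithms for Byzantine approximate
agreement~\cite{M26}.

On the line, moving to the midpoint of the received values halves the spread,
and this is optimal for three or more nodes~\cite{FNS21}. In higher dimensions,
and without a shared coordinate system, it has not been clear which point
should take the role of the midpoint. The centroid gives contraction
$d/(d+1)$~\cite{CFN16}, and the midpoint of a diametral pair gives
$\sqrt{7/8}$~\cite{FN18}. BallMidpoint, which takes the center of the smallest
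enclosing ball, gives $1/\sqrt2$ if all views have a common point~\cite{M26}
and $\sqrt{2d/(3d+1)}$ in non-split networks~\cite{AMS26}. The last result is
due to Berber Aab, Melnyk and Schmid. They also show that a memoryless
anonymous coordinate-free algorithm can be held to the contraction
\[
  J_d=\sqrt{\frac{d}{2(d+1)}}
\]
for any number of rounds. All graphs in their construction have a broadcaster.
Even for such graphs, these upper and lower bounds differ in every dimension
$d\ge2$.

We close this gap with a new kind of center. A point $c$ is the midpoint of an
interval exactly if reflecting the interval in $c$ does not leave the interval.
A triangle has no point with this property. We prove, however, that every
finite set $A\subset\R^d$ has a point $c\in\conv A$ such that
\begin{quote}
\emph{the reflection of $A$ in $c$ lies in every ball that contains $A$, once
the radius of that ball is multiplied by $2J_d$.}
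\end{quote}
A node knows neither the broadcaster nor the ball that encloses all values. The
point $c$ is a good choice for all possible broadcasters and all possible balls
at once. For non-split networks we use the same principle with a shortened
reflection.

\paragraph{Our contribution.}
Call an algorithm \emph{symmetric} if it is deterministic, memoryless,
anonymous and coordinate-free. This is the class studied in~\cite{AMS26}, and
it contains all our algorithms.
\begin{itemize}
\item We give an algorithm that shrinks the radius by the factor $J_d$ in every
  round that has a broadcaster (Theorem~\ref{thm:broadcast}). Together with the
  lower bound of~\cite{AMS26}, this shows that the optimal worst-case $T$-round
  contraction of symmetric algorithms, over broadcaster networks of arbitrary
  size, is exactly $J_d^T$ (Theorem~\ref{thm:exact}). The rule also improves
  the factor of the Byzantine algorithms of~\cite{M26} from $1/\sqrt2$ to $J_d$.
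\item For non-split networks and $d\ge3$, we give an algorithm that shrinks the
  diameter in every round by
  \[
    \rho_d=\sqrt{\frac{2d^2}{(d+1)(3d+1)}}
  \]
  (Theorem~\ref{thm:nonsplit}). This is the rate of~\cite{AMS26} multiplied by
  $\sqrt{d/(d+1)}$, and it is also below $d/(d+1)$.
\item For non-split networks in the plane, we obtain the factor
  $\sqrt3\sin20^\circ$ (Theorem~\ref{thm:plane}). This determines the optimal
  rate of symmetric algorithms in the plane up to $3\%$.
\item We prove one-round lower bounds for all measurable convex combination
  algorithms, without any symmetry assumption (Theorem~\ref{thm:oneround}).
  With a broadcaster, $J_d$ is the best radius factor that such an algorithm
  can guarantee in every round. In non-split networks with $d\ge3$, the best
  such diameter factor lies between $\rho_d$ and the same expression with
  $3d+2$ in place of $3d+1$.
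\end{itemize}

Table~\ref{tab:rates} lists some values. The gains are largest in low
dimensions, and for $d\to\infty$ our upper bounds tend to the same limits as
those of BallMidpoint. We do not determine the exact rate for general non-split
networks.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d=8$\\
\midrule
Lower bound $J_d$ in both models~\cite{AMS26} & 0.577 & 0.612 & 0.632 & 0.667\\
\midrule
Broadcaster, previous~\cite{CFN16,M26} & 0.667 & 0.707 & 0.707 & 0.707\\
Broadcaster, this paper & \textbf{0.577} & \textbf{0.612} & \textbf{0.632} & \textbf{0.667}\\
\midrule
Non-split, previous~\cite{CFN16,AMS26} & 0.667 & 0.750 & 0.784 & 0.800\\
Non-split, this paper & \textbf{0.592} & \textbf{0.671} & \textbf{0.702} & \textbf{0.754}\\
\bottomrule
\end{tabular}
\caption{Contraction per round of symmetric algorithms in networks of arbitrary
size, rounded.}
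\label{tab:rates}
\end{table}

\paragraph{Paper outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
fixes the model. Section~\ref{sec:algorithms} defines the algorithms and
analyzes them with a broadcaster (Section~\ref{sec:broadcast}), in non-split
networks for $d\ge3$ (Section~\ref{sec:nonsplit}), and in the plane
(Section~\ref{sec:plane}). Section~\ref{sec:lower} contains the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Asymptotic and approximate agreement.}
Approximate agreement goes back to Dolev et al.~\cite{DLPSW86}, and its vector
version with convex validity to Mendes, Herlihy, Vaidya and
Garg~\cite{MHVG15}. Melnyk~\cite{M26} arranges for the safe areas of all
correct nodes to share a point, and bounds the distance of each new value from
the midpoint between that point and the center of the old enclosing ball. We
use the same reference point in Theorem~\ref{thm:broadcast}.
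Milentijevi\'c and Schmid~\cite{MS26} obtain the factor $1/\sqrt2$ under a
weaker validity condition, and inflate balls to tolerate more faults.

\paragraph{Dynamic networks and contractions.}
Charron-Bost, F\"ugger and Nowak~\cite{CFN15} reduce rooted networks to
non-split ones. In~\cite{CFN16} they analyze \emph{$\alpha$-safe} rules, which
keep a relative distance $\alpha$ from both ends of the range of the received
values. The centroid is $1/(d+1)$-safe in every direction. They also show that
in the plane a shared coordinate system allows the rate $1/2$. Our centers
relax safeness by replacing the convex hull with a larger set. The first
contraction independent of the dimension is due to F\"ugger and
Nowak~\cite{FN18}. The work closest to ours is~\cite{AMS26}, whose model we
adopt.

\paragraph{Lower bounds on contractions.}
F\"ugger, Nowak and Schwarz~\cite{FNS21} prove the lower bound $1/2$ for
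arbitrary algorithms on at least three nodes. The bound $J_d$ for symmetric
algorithms, and the idea of forcing the output by presenting a regular simplex,
come from~\cite{AMS26}. That paper also proves the lower bound
$\sqrt{(2d-2)/(3d+7)}$ on the one-round radius contraction of symmetric
algorithms in non-split networks.

\paragraph{Convex geometry.}
By Jung's theorem~\cite{J01}, a set of diameter $1$ in $\R^d$ lies in a ball of
radius $J_d$. The version for pairwise intersecting balls of different radii
(Lemma~\ref{lem:expand}) belongs to Gr\"unbaum's theory of expansion
constants~\cite{G59}. It is used in~\cite{AMS26} to analyze BallMidpoint. We
apply it to a different family of balls, in order to construct the update rule.
The classical Minkowski--Radon inequality states that a convex body contains
its reflection in the centroid, scaled by $1/d$. Relations between this kind of
asymmetry and Jung's constant are studied in~\cite{BK13,BG14}. We are not aware
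of earlier versions of Lemmas~\ref{lem:existone} and~\ref{lem:existtwo}.

\section{Model and Definitions}\label{sec:model}

A finite set of nodes proceeds in synchronous rounds. Each node holds a state
in the Euclidean space $\R^d$. We write $B(o,R)$ for the closed ball with
center $o$ and radius $R$.

\paragraph{Adversary.}
For each round, the adversary chooses a directed graph that specifies which
nodes hear which. Every node hears itself. In the \emph{non-split model}, any
two nodes hear a common node in each round. In the \emph{broadcaster model},
each round has a node that is heard by all nodes. Every graph with a
broadcaster is non-split.

\paragraph{Algorithm execution.}
The \emph{view} of a node in a round is the multiset of the current states of
the nodes it hears. A \emph{symmetric algorithm} is a map $\tau$ from nonempty
finite multisets to $\R^d$ that commutes with translations, scalings and
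orthogonal maps. In each round, every node replaces its state by $\tau$ of its
view. Our algorithms ignore multiplicities, so we treat their views as sets.

\paragraph{Asymptotic agreement.}
An algorithm solves \emph{asymptotic agreement} if, in every execution, all
states converge to one point of the convex hull of the initial states. Suppose
that each new state lies in the convex hull of the view and that the diameter
of the states tends to $0$. Then the convex hulls of the states are nested
compact sets that shrink to a point, so the problem is solved. This argument
applies to all our algorithms, and we do not repeat it.

\paragraph{Contraction.}
Let $R_r$ be the radius of the smallest ball enclosing the states after round
$r$, and let $D_r$ be their diameter.

\begin{definition}[Contraction]
The \emph{$T$-round contraction} of an algorithm in a model is the supremum of
$R_T/R_0$ over all executions with $R_0>0$, on any finite number of nodes. Its
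\emph{contraction rate} is the supremum of
$\limsup_{T\to\infty}(R_T/R_0)^{1/T}$ over the same executions.
\end{definition}

This is the contraction rate of~\cite{AMS26}. Since $D_r/2\le R_r\le D_r$, a
guarantee $D_r\le\rho D_{r-1}$ for all $r$ also bounds the rate by $\rho$.

We use Helly's theorem in the following form: a family of compact convex sets
in $\R^d$ has a common point if every subfamily of at most $d+1$ sets has one.

\section{Asymptotic Agreement Algorithms}\label{sec:algorithms}

Our three algorithms are instances of one scheme. A \emph{hull operator} $H$
assigns to each nonempty finite set $A\subset\R^d$ a compact convex set
$H(A)\supseteq A$. It must commute with similarities and satisfy
$H(A)\subseteq H(A')$ whenever $A\subseteq A'$.

\begin{definition}[Reflection center]
Let $H$ be a hull operator and $0<\beta\le1$. A point $c\in\conv A$ is a
\emph{$(\beta,H)$-center} of $A$ if
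\begin{equation}\label{eq:center}
  c+\beta(c-q)\in H(A)\qquad\text{for all }q\in A.
\end{equation}
\end{definition}

By convexity, \eqref{eq:center} then holds for all $q\in\conv A$. The centers
of $A$ form the intersection of the compact convex sets
\begin{equation}\label{eq:family}
  \conv A\qquad\text{and}\qquad C_q=\{c: c+\beta(c-q)\in H(A)\},\quad q\in A.
\end{equation}
If every nonempty finite set has a center, the \emph{$(\beta,H)$-algorithm}
maps a view $A$ to the unique center that is closest to the mean of the set
$A$. This algorithm is symmetric and stays in the convex hull of the view.

We use two kinds of hulls. Let $R_A(o)=\max_{a\in A}\norm{a-o}$. For
$\kappa\ge0$, let
\[
  H_\kappa(A)=\bigcap_{o\in\R^d}B\bigl(o,\sqrt{1+\kappa^2}\,R_A(o)\bigr).
\]
In the plane, the \emph{lens}
\[
  \Lambda(a,b)=\bigl\{y:\ip{a-y}{b-y}\le-\tfrac12\norm{a-y}\,\norm{b-y}\bigr\}
\]
consists of $a$, $b$ and the points that see the segment $ab$ at an angle of at
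least $120^\circ$. Let $L(A)=\conv\bigcup_{a,b\in A}\Lambda(a,b)$. Both
$H_\kappa$ and $L$ are hull operators. Finally, put
\[
  \kappa_d=\sqrt{\frac{d-1}{d+1}},\qquad
  \lambda_d=\sqrt{1+\kappa_d^2}=\sqrt{\frac{2d}{d+1}}=2J_d .
\]

\begin{definition}[The algorithms]
\Refl{} is the $(1,H_{\kappa_d})$-algorithm, for $d\ge1$. \Short{} is the
$(\frac{d+1}{2d},H_{\kappa_d/2})$-algorithm, for $d\ge3$. \Fermat{} is the
$(1,L)$-algorithm, for $d=2$.
\end{definition}

The centroid of $\conv A$ is a center with $(\beta,\kappa)=(1/d,0)$. The
parameters of \Short{} lie halfway between these and the parameters of \Refl{}.
The main work is to show that the required centers exist. Two observations
apply to all choices of $\beta$ and $H$.

\begin{lemma}\label{lem:helly}
If every nonempty set of at most $d+1$ points has a $(\beta,H)$-center, then so
does every nonempty finite set.
\end{lemma}

\begin{proof}
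Take at most $d+1$ of the sets~\eqref{eq:family}. Choose a nonempty
$A'\subseteq A$ with at most $d+1$ points that contains every $q$ whose set
$C_q$ was taken. Since $\conv A'\subseteq\conv A$ and $H(A')\subseteq H(A)$, a
center of $A'$ lies in all the sets taken. Helly's theorem gives the claim.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $P$ be the set of states before a non-split round of the
$(\beta,H)$-algorithm. The new states have diameter at most
$\diam H(P)/(1+\beta)$.
\end{lemma}

\begin{proof}
Let $c,c'$ be two new states, and let $q$ be a point of both views. The points
$y=(1+\beta)c-\beta q$ and $y'=(1+\beta)c'-\beta q$ lie in $H(P)$, and
$c-c'=(y-y')/(1+\beta)$.
\end{proof}

\subsection{Contraction of \texorpdfstring{\Refl}{Reflect} in networks with a broadcaster}
\label{sec:broadcast}

\begin{theorem}\label{thm:broadcast}
For every $d\ge1$, \Refl{} is well defined and solves asymptotic agreement in
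the broadcaster model, with $R_r\le J_dR_{r-1}$ in every round.
\end{theorem}

We start from a known fact~\cite{G59,AMS26} and include its short proof.

\begin{lemma}\label{lem:expand}
If balls $B(p_i,r_i)$ of positive radius in $\R^d$ intersect pairwise, then the
balls $B(p_i,\lambda_dr_i)$ have a common point. The family may be infinite.
\end{lemma}

\begin{proof}
By Helly's theorem, we may assume that there are at most $d+1$ balls. Let $z$
minimize $\max_i\norm{z-p_i}/r_i$, and let $t$ be the minimum. The point $z$
lies in the convex hull of those $p_i$ for which $\norm{z-p_i}=tr_i$, since
otherwise a small step towards that hull would decrease the maximum. Write
$z=\sum_i\mu_ip_i$ as a convex combination of these points, and put
$S=\sum_i\mu_ir_i^2$ and $M=\sum_i\mu_ir_i$. Then
\[
  t^2S=\sum_i\mu_i\norm{p_i-z}^2
  =\sum_{i<j}\mu_i\mu_j\norm{p_i-p_j}^2
  \le\sum_{i<j}\mu_i\mu_j(r_i+r_j)^2
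  =S+M^2-2\sum_i\mu_i^2r_i^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_i\mu_i^2r_i^2\ge M^2/(d+1)$ and
$M^2\le S$. Hence $t^2\le1+\frac{d-1}{d+1}=\lambda_d^2$.
\end{proof}

We apply this to a family with one ball for each pair of a possible broadcaster
$q$ and a possible center $o$ of the enclosing ball.

\begin{lemma}\label{lem:existone}
Every nonempty finite $A\subset\R^d$ has a point $c\in\conv A$ with
\begin{equation}\label{eq:jung}
  \norm{2c-q-o}\le\lambda_dR_A(o)\qquad\text{for all }q\in A\text{ and }o\in\R^d .
\end{equation}
In other words, $A$ has a $(1,H_{\kappa_d})$-center.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=1$, the midpoint of $\conv A$ works. Let
$d\ge2$. A single point is its own center, so assume $|A|\ge2$.

Consider the balls $B(q+o,R_A(o))$ for $q\in A$ and $o\in\R^d$. They intersect
pairwise, because
\[
  \norm{(q+o)-(q'+o')}\le\norm{o-q'}+\norm{q-o'}\le R_A(o)+R_A(o').
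\]
By Lemma~\ref{lem:expand}, the enlarged balls have a common point $z$. Then
$z/2$ satisfies~\eqref{eq:jung}, so the sets $C_q$ in~\eqref{eq:family} have a
common point.

It remains to find such a point in $\conv A$. By Helly's theorem, it now
suffices to show that $\conv A$ meets $\bigcap_{q\in A'}C_q$ for each nonempty
$A'\subseteq A$ with $|A'|\le d$. Such a set lies in an affine hyperplane $E$.
By induction, there is $c\in\conv A'$ with
$\norm{2c-q-o'}\le\lambda_{d-1}R_{A'}(o')$ for all $q\in A'$ and $o'\in E$. Let
$o\in\R^d$ have orthogonal projection $o'$ on $E$ and distance $h$ from $E$. As
$2c-q\in E$ and $1\le\lambda_{d-1}\le\lambda_d$,
\[
  \norm{2c-q-o}^2=\norm{2c-q-o'}^2+h^2
  \le\lambda_d^2\bigl(R_{A'}(o')^2+h^2\bigr)
  =\lambda_d^2R_{A'}(o)^2\le\lambda_d^2R_A(o)^2 .
\]
Thus $c\in C_q$ for all $q\in A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:broadcast}]
The algorithm is well defined by Lemma~\ref{lem:existone}. Let $B(o,R_{r-1})$
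enclose the states before round $r$, and let $q$ be the state of a broadcaster.
Every view $A$ contains $q$ and satisfies $R_A(o)\le R_{r-1}$.
By~\eqref{eq:jung}, the new state $c$ computed from $A$ satisfies
\[
  \Bigl\lVert c-\frac{q+o}{2}\Bigr\rVert\le\frac{\lambda_d}{2}R_{r-1}=J_dR_{r-1}.
\]
The point $(q+o)/2$ is the same for all nodes, so $R_r\le J_dR_{r-1}$.
\end{proof}

The proof only needs $q$ to lie in the convex hull of each view.

\begin{corollary}\label{cor:polytopes}
Let polytopes $K_i\subseteq B(o,R)$ in $\R^d$ have a common point. Applying
\Refl{} to their vertex sets gives points $c_i\in K_i$ that lie in one ball of
radius $J_dR$.
\end{corollary}

By Helly's theorem, the factor $J_d$ therefore holds in every round in which
any $d+1$ nodes hear a common node. The corollary also applies to Byzantine
approximate agreement with $n$ nodes and at most $t$ faults. In each iteration
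of the algorithms of~\cite{M26}, the safe areas of the correct nodes are
polytopes that lie in the convex hull of the correct values and have a common
point. This holds for $n>\max(3,d+1)t$ in the synchronous case and for
$n>\max(3,d+2)t$ in the asynchronous case. Using \Refl{} on the safe areas
lowers the contraction per iteration from $1/\sqrt2$ to $J_d$, with the same
communication and resilience.

\subsection{Contraction of \texorpdfstring{\Short}{ShortReflect} in non-split networks}
\label{sec:nonsplit}

\begin{theorem}\label{thm:nonsplit}
For every $d\ge3$, \Short{} is well defined and solves asymptotic agreement in
the non-split model. In every round,
\[
  D_r\le\sqrt{\frac{2d^2}{(d+1)(3d+1)}}\;D_{r-1}.
\]
\end{theorem}

We first describe $H_\kappa(A)$ as a union of balls, which bounds its diameter.
For a probability vector $\mu$ on $A$, let $m_\mu=\sum_a\mu_aa$ and
$\sigma_\mu^2=\sum_a\mu_a\norm{a-m_\mu}^2$.

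\begin{lemma}\label{lem:dual}
Let $\kappa>0$. A point $z$ lies in $H_\kappa(A)$ if and only if
$\norm{z-m_\mu}\le\kappa\sigma_\mu$ for some probability vector $\mu$ on $A$.
Moreover, $\diam H_\kappa(A)\le\sqrt{1+2\kappa^2}\,\diam A$.
\end{lemma}

\begin{proof}
For all $o$ and $\mu$ we have
$\sigma_\mu^2+\norm{m_\mu-o}^2=\sum_a\mu_a\norm{a-o}^2\le R_A(o)^2$. If
$\norm{z-m_\mu}\le\kappa\sigma_\mu$, then Cauchy--Schwarz gives
\[
  \norm{z-o}\le\kappa\sigma_\mu+\norm{m_\mu-o}\le\sqrt{1+\kappa^2}\,R_A(o),
\]
so $z\in H_\kappa(A)$. Conversely, let $z\in H_\kappa(A)$ and define
\[
  F(o,\mu)=(1+\kappa^2)\sum_a\mu_a\norm{a-o}^2-\norm{z-o}^2 .
\]
This function is continuous, convex in $o$ and affine in $\mu$, and
$\max_\mu F(o,\mu)\ge0$ for every $o$. Since $\mu$ ranges over a compact convex
set, the minimax theorem~\cite{S58} gives a single $\mu$ with $F(o,\mu)\ge0$
for all $o$. At $o=m_\mu-(z-m_\mu)/\kappa^2$, this reads
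$(1+\kappa^2)\bigl(\sigma_\mu^2-\norm{z-m_\mu}^2/\kappa^2\bigr)\ge0$, as
required.

Now let $z,z'\in H_\kappa(A)$, with corresponding vectors $\mu,\nu$. Then
\[
  \norm{m_\mu-m_\nu}^2+\sigma_\mu^2+\sigma_\nu^2
  =\sum_{a,b}\mu_a\nu_b\norm{a-b}^2\le(\diam A)^2 .
\]
Since $\norm{z-z'}\le\norm{m_\mu-m_\nu}+\kappa\sigma_\mu+\kappa\sigma_\nu$, the
bound on the diameter follows from Cauchy--Schwarz.
\end{proof}

The condition in the lemma can be written as
$\norm{z-m_\mu}^2+\kappa^2\norm{m_\mu}^2\le\kappa^2\sum_a\mu_a\norm a^2$, which
is convex in $(z,\mu)$. For $d\ge2$, an update of \Refl{} or \Short{} is thus
the solution of a convex program with $O(|A|^2)$ variables and $|A|$ quadratic
constraints.

For the rest of this subsection, fix $d\ge3$ and
\[
  \beta=\frac{d+1}{2d},\qquad
  \kappa^2=\frac{d-1}{4(d+1)},\qquad
  \alpha=\frac{\beta}{1+\beta}=\frac{d+1}{3d+1}.
\]
For $0\le w\le\alpha$, define
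\[
  N(w)=w+\frac{(\beta-(1+\beta)w)^2}{\kappa^2}>0,\qquad
  g(w)=\frac{1-w}{N(w)},\qquad f(w)=w\,g(w).
\]
The center of $d+1$ points will be a weighted mean. We will see that a point of
weight $w$ satisfies~\eqref{eq:center} if its squared distance from the mean is
at most $g(w)$ times the variance. The next inequality says that these
allowances are large enough on average.

\begin{lemma}\label{lem:scalar}
If $w_0,\dots,w_d\in[0,\alpha]$ have sum $1$, then $\sum_{i=0}^d f(w_i)\ge1$.
\end{lemma}

\begin{proof}
Write $w=\frac1{d+1}+x$, and put
\[
  M=\frac{(d+1)(3d+1)^2}{d^2(d-1)},\qquad s=\frac{d^2+4d+2}{d^2}.
\]
Expanding gives
\[
  N(w)=\frac d{d+1}-\frac{5d+2}{d}\,x+Mx^2,\qquad
  w(1-w)=\frac d{(d+1)^2}+\frac{d-1}{d+1}\,x-x^2 ,
\]
and therefore
\[
  w(1-w)-\Bigl(\frac1{d+1}+sx\Bigr)N(w)=x^2Q(x),\qquad
  Q(x)=\frac{s(5d+2)}{d}-1-\frac{M}{d+1}-sMx .
\]
So $f(w)\ge\frac1{d+1}+sx$ whenever $Q(x)\ge0$. The numbers
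$x_i=w_i-\frac1{d+1}$ have sum $0$. Hence the lemma follows if $Q(x_i)\ge0$ for
all $i$.

The condition $w\le\alpha$ is equivalent to $Mx\le(3d+1)/d$. It implies
\[
  Q(x)\ge\frac{s(2d+1)}{d}-1-\frac{(3d+1)^2}{d^2(d-1)}
  =\frac{(d+1)^2(d^2-3d-2)}{d^3(d-1)} .
\]
This is positive for $d\ge4$, which settles these dimensions.

For $d=3$, we have $\alpha=\frac25$, $Q(x)=(642-4600x)/81$ and
\[
  f(w)=\frac{9w(1-w)}{200w^2-151w+32}.
\]
If all $w_i\le\frac38$, then $x_i\le\frac18$ and $Q(x_i)>0$, so we are done.
Otherwise, say $w_0>\frac38$. We use the identities
\begin{align*}
  15w(1-w)-(200w^2-151w+32)&=(2-5w)(43w-16),\\
  27(1-w)-10w(200w^2-151w+32)&=(2-5w)(400w^2-142w+13)+2w+1 .
\end{align*}
The first gives $f(w_0)\ge\frac35$, since $\frac{16}{43}<w_0\le\frac25$. In the
second, the quadratic factor on the right has negative discriminant and is
positive, so $f(w)\ge\frac{10}3w^2$ on $[0,\frac25]$. Since
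$w_1+w_2+w_3\ge\frac35$, the other three terms contribute at least
$\frac{10}3\cdot\frac13\cdot\bigl(\frac35\bigr)^2=\frac25$.
\end{proof}

To meet all $d+1$ conditions at once, we maximize a penalized variance. Without
the penalty and the cap $\alpha$ on the weights, this would give the center of
the smallest enclosing ball.

\begin{lemma}\label{lem:existtwo}
Every nonempty finite set in $\R^d$ has a $(\beta,H_\kappa)$-center.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:helly}, we may assume $A=\{q_0,\dots,q_d\}$, where points may
be repeated. We may also assume that they are not all equal. On the set
$W=\{w\in[0,\alpha]^{d+1}:\sum_iw_i=1\}$, define
\[
  V(w)=\sum_iw_i\norm{q_i}^2-\Bigl\lVert\sum_iw_iq_i\Bigr\rVert^2,\qquad
  \Phi(w)=\log V(w)-\sum_i\int_0^{w_i}g(t)\,dt ,
\]
with $\log0=-\infty$. The uniform vector lies in $W$ and has positive variance
$V$. So $\Phi$ attains its maximum at some $w\in W$ with $V=V(w)>0$. We claim
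that $c=\sum_iw_iq_i$ is a center. The variance is invariant under
translations, so we may assume $c=0$. We must then show that
$-\beta q_i\in H_\kappa(A)$ for each $i$.

The partial derivatives of $\Phi$ at $w$ are
$\gamma_i=\norm{q_i}^2/V-g(w_i)$. Suppose $w_i<\alpha$. We can move a little
weight to $i$ from any other index $j$ with $w_j>0$, so $\gamma_i\le\gamma_j$
for all such $j$. By Lemma~\ref{lem:scalar},
\[
  \gamma_i\le\sum_jw_j\gamma_j=1-\sum_jf(w_j)\le0 .
\]
This means that
\begin{equation}\label{eq:allowance}
  N(w_i)\norm{q_i}^2\le(1-w_i)V\qquad\text{whenever }w_i<\alpha .
\end{equation}

Now fix any $i$, and let $\mu$ give weight $w_j/(1-w_i)$ to $q_j$ for each
$j\ne i$. Then
\[
  m_\mu=-\frac{w_iq_i}{1-w_i},\qquad
  \sigma_\mu^2=\frac{(1-w_i)V-w_i\norm{q_i}^2}{(1-w_i)^2},\qquad
  \norm{-\beta q_i-m_\mu}^2=\frac{(\beta-(1+\beta)w_i)^2\norm{q_i}^2}{(1-w_i)^2}.
\]
If $w_i=\alpha$, the last quantity is $0$. If $w_i<\alpha$, it is at most
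$\kappa^2\sigma_\mu^2$, by~\eqref{eq:allowance} and the definition of $N$. In
both cases, Lemma~\ref{lem:dual} gives $-\beta q_i\in H_\kappa(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsplit}]
The algorithm is well defined by Lemma~\ref{lem:existtwo}.
Lemmas~\ref{lem:pair} and~\ref{lem:dual} give
\[
  D_r^2\le\frac{1+2\kappa^2}{(1+\beta)^2}\,D_{r-1}^2
  =\frac{3d+1}{2(d+1)}\cdot\frac{4d^2}{(3d+1)^2}\,D_{r-1}^2
  =\frac{2d^2}{(d+1)(3d+1)}\,D_{r-1}^2 .\qedhere
\]
\end{proof}

\subsection{Contraction of \texorpdfstring{\Fermat}{FermatReflect} in the plane}
\label{sec:plane}

\begin{theorem}\label{thm:plane}
For $d=2$, \Fermat{} is well defined and solves asymptotic agreement in the
non-split model, with $D_r\le\sqrt3\sin(20^\circ)\,D_{r-1}$ in every round. In
every round with a broadcaster, it also satisfies $R_r\le J_2R_{r-1}$.
\end{theorem}

For three points there is an explicit center.

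\begin{lemma}\label{lem:fermat}
Every nonempty finite set in the plane has a $(1,L)$-center.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:helly}, it suffices to treat three points $q_1,q_2,q_3$, not
necessarily distinct. Their convex hull contains a point $F$ that lies in all
three lenses $\Lambda(q_i,q_j)$, $i\ne j$. If two of the points coincide, take
that point. If there is an angle of at least $120^\circ$, take its vertex.
Otherwise take the Fermat point, which sees each side at $120^\circ$.

Write $F=\sum_it_iq_i$ as a convex combination, and put
\[
  c=\frac{q_1+q_2+q_3-F}{2}=\sum_i\frac{1-t_i}{2}\,q_i\in\conv\{q_1,q_2,q_3\}.
\]
The lens $\Lambda(q_2,q_3)$ is symmetric about $(q_2+q_3)/2$, so it contains
$q_2+q_3-F=2c-q_1$. The same argument applies to $2c-q_2$ and $2c-q_3$.
\end{proof}

\begin{lemma}\label{lem:chords}
For every nonempty finite $A\subset\R^2$, we have
$L(A)\subseteq H_{\kappa_2}(A)$ and
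$\diam L(A)\le2\sqrt3\sin(20^\circ)\diam A$.
\end{lemma}

\begin{proof}
Let $h(v)=\max_{a\in A}\ip av$. Fix a unit vector $u$, and measure polar angles
from $u$. Let $\Gamma$ be the circular arc from $0$ to $u$, endpoints included,
that lies on the side of positive angles and whose points see the segment from
$0$ to $u$ at $120^\circ$. It has radius $1/\sqrt3$ and central angle
$120^\circ$. By concavity of the sine, a path of $k$ consecutive chords along
$\Gamma$ from $0$ to $u$ has length at most
$\frac{2k}{\sqrt3}\sin(60^\circ/k)$. This is $\lambda_2$ for $k=2$ and
$2\sqrt3\sin20^\circ$ for $k=3$.

We claim that for $a,b\in A$ and $y\in\Lambda(a,b)$, there is $p\in\Gamma$ with
\begin{equation}\label{eq:split}
  \ip yu\le h(p)+h(u-p).
\end{equation}
A translation changes both sides by the same amount, so assume $y=0$. If
$h(u)\ge0$, take $p=0$. Otherwise $a$ and $b$ are nonzero and have polar angles
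$\theta_a,\theta_b\in(90^\circ,270^\circ)$. After exchanging them if necessary,
$\theta_b\ge\theta_a+120^\circ$. Thus $\varphi=\theta_a-90^\circ$ lies in
$(0^\circ,60^\circ)$. Let $p\ne0$ be the point of $\Gamma$ with polar angle
$\varphi$. Then $\ip ap=0$. The vector $u-p$ has polar angle
$\varphi-60^\circ$, and $\theta_b-(\varphi-60^\circ)$ lies in
$[270^\circ,330^\circ)$. So $\ip b{u-p}\ge0$, which proves~\eqref{eq:split}.

For any $o$, \eqref{eq:split} gives
$\ip{y-o}u\le(\norm p+\norm{u-p})R_A(o)\le\lambda_2R_A(o)$. As $u$ was
arbitrary, every lens lies in the convex set $H_{\kappa_2}(A)$. This proves the
inclusion.

For the diameter, let $y$ and $y'$ each lie in a lens of $A$.
Applying~\eqref{eq:split} to $A,y$ and to $-A,-y'$ gives $p,p'\in\Gamma$ with
\[
  \ip{y-y'}u\le h(p)+h(u-p)+h(-p')+h(p'-u).
\]
Let $p_1,p_2$ be the points $p,p'$ in their order along $\Gamma$, and let
$v_1=p_1$, $v_2=p_2-p_1$ and $v_3=u-p_2$. Since $h$ is subadditive,
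$h(p)+h(u-p)\le\sum_ih(v_i)$ and $h(-p')+h(p'-u)\le\sum_ih(-v_i)$. Also
$h(v)+h(-v)\le\norm v\diam A$ for every $v$. Hence
\[
  \ip{y-y'}u\le\bigl(\norm{v_1}+\norm{v_2}+\norm{v_3}\bigr)\diam A
  \le2\sqrt3\sin(20^\circ)\diam A .
\]
This holds for every $u$, and taking the convex hull does not change the
diameter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The algorithm is well defined by Lemma~\ref{lem:fermat}. The bound on $D_r$
follows from Lemmas~\ref{lem:pair} and~\ref{lem:chords}. Since
$L(A)\subseteq H_{\kappa_2}(A)$, the chosen center satisfies~\eqref{eq:jung}.
The proof of Theorem~\ref{thm:broadcast} then gives the bound on $R_r$.
\end{proof}

\section{Lower Bounds on Contraction}\label{sec:lower}

All graphs in this section have a broadcaster, so the bounds hold in both
models. We use two facts about a regular $d$-simplex in $\R^d$. The distance
from its centroid to a vertex is $J_d$ times the edge length, and the centroid
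is the only point fixed by all its symmetries. As observed in~\cite{AMS26}, the
second fact forces a symmetric algorithm to map the vertices of a regular
$d$-simplex to the centroid. In the same way, a node that hears only itself
keeps its state.

\subsection{The exact optimum with a broadcaster}

\begin{theorem}\label{thm:exact}
For all $d\ge1$ and $T\ge1$, the smallest $T$-round contraction of a symmetric
algorithm in the broadcaster model is exactly $J_d^T$. \Refl{} attains it for
all $T$ simultaneously.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:broadcast}. The lower bound is due
to~\cite{AMS26}. For completeness, we give a short version of the construction.

Take two complete $d$-ary trees of height $T$. Label their roots with $x$ and
$-x$, where $\norm x=J_d^T$. If a vertex has label $y$, choose a regular
$d$-simplex with centroid $y$ and one vertex at $0$, and label the children
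with the other $d$ vertices. These have norm $\norm y/J_d$, so all leaves have
labels of norm $1$.

The network has one node for each leaf, starting at its label, and one more
node that starts at $0$. This last node hears only itself and is heard by all
nodes in every round. Represent each tree vertex by its leftmost descendant
leaf. In round $r\le T$, the representative of each vertex at height $r$ also
hears the representatives of its $d$ children, one of which is itself. There
are no other edges apart from self-loops. By induction on $r$, the view of this
representative is the chosen simplex, so its new state is the label of the
vertex. After round $T$, the states $x$ and $-x$ both occur. Hence
$R_T\ge J_d^T$, while $0<R_0\le1$.
\end{proof}

Consequently, over broadcaster networks of arbitrary size, a symmetric
algorithm needs exactly $\lceil\log(R/\varepsilon)/\log(1/J_d)\rceil$ rounds to
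reduce the radius from $R$ to at most $\varepsilon<R$ in the worst case.

The number of nodes in this construction grows with $T$ when $d\ge2$. For the
contraction rate, a single network has to work for all rounds. Such networks
with a broadcaster are given in~\cite{AMS26}: with $7$ nodes for $d=2$, with
$241$ nodes for $d=8$, and with countably many nodes and finite views for every
$d\ge3$. On each of them, every symmetric algorithm has rate $J_d$. The proof
of Theorem~\ref{thm:broadcast} also covers infinitely many nodes with bounded
states and finite views. For $d=1$, the construction above has three nodes and
the same graph in every round. We obtain the following.

\begin{corollary}
In the broadcaster model, the optimal contraction rate of symmetric algorithms
is $1/2$ for $d=1$, $1/\sqrt3$ for $d=2$, and $2/3$ for $d=8$. If countably
many nodes with bounded states and finite views are allowed, it is $J_d$ for
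every $d$.
\end{corollary}

\subsection{One-round lower bounds without symmetry}

We now allow any deterministic algorithm in which each node outputs a point in
the convex hull of the values it hears. The nodes may use identifiers, the
network size, a shared coordinate system, memory and arbitrary broadcast
messages. The output of a node in the first round is a function of its
identifier and of the identifiers and inputs of the nodes it hears. If this
function is Borel measurable, we speak of a \emph{measurable convex combination
algorithm}. MidExtremes~\cite{FN18} with lexicographic tie-breaking is an
example.

\begin{theorem}\label{thm:oneround}
Let $d\ge2$ and $\varepsilon>0$. Every measurable convex combination algorithm
on $2d+3$ nodes has an execution in the broadcaster model with
$R_1/R_0\ge J_d-\varepsilon$, and an execution in that model with
\[
  \frac{D_1}{D_0}\ge\sqrt{\frac{2d^2}{(d+1)(3d+2)}}-\varepsilon .
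\]
\end{theorem}

\begin{proof}
Let $u$ be a unit vector. Let $\Delta$ be a regular $d$-simplex with unit edges,
one vertex at $0$ and centroid $J_du$. For the first claim, let
$\Delta'=-\Delta$. For the second, let $\Delta'$ be the mirror image of
$\Delta$ in the hyperplane $u^\perp$. In both cases $\Delta'$ has centroid
$-J_du$. Place a node at each of the $2d+1$ vertices, and an \emph{observer} at
each of the two centroids. All nodes hear the node at $0$, and each observer
hears exactly itself and the vertices of its simplex.

We randomize this configuration. Assign the identifiers by a uniformly random
bijection $\pi$, and apply the isometry $G(x)=O(x+z)$ to all inputs. Here $O$
is uniform in the orthogonal group, $z$ is uniform in $B(0,\ell)$, and
$\pi,O,z$ are independent. Let $Y\in\Delta$ and $Y'\in\Delta'$ be the
first-round outputs of the two observers, mapped back by $G^{-1}$.

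We show that $\mathbb EY\to J_du$ as $\ell\to\infty$. Let $S(x)=Ux+b$ be a
symmetry of $\Delta$. Replace $G$ by $G\circ S$, and give each vertex $v$ of
$\Delta$ the identifier that $S(v)$ had before. The observer of $\Delta$ keeps
its input and identifier, and it receives the same pairs of identifiers and
values. So its output is unchanged, and $Y$ is replaced by $S^{-1}(Y)$. On the
other hand,
\[
  (G\circ S)(x)=OU\bigl(x+U^{-1}(z+b)\bigr).
\]
Hence the replacement changes the distribution of $(G,\pi)$ only by shifting
the ball $B(0,\ell)$ by a fixed vector, which is $o(1)$ in total variation.
Since $Y$ is bounded, $\mathbb EY-S^{-1}(\mathbb EY)\to0$. The average of
$S^{-1}(x)$ over the finitely many symmetries $S$ is the centroid, for every
$x$. Thus $\mathbb EY\to J_du$. Likewise, $\mathbb EY'\to-J_du$.

For large $\ell$, some outcome therefore has $\norm{Y-Y'}\ge2J_d-\varepsilon$.
In the first configuration $R_0=1$, and the first claim follows. In the second,
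the nonzero vertices are $\pm hu+x_i$, where $x_1,\dots,x_d\in u^\perp$ have
mutual distance $1$ and $h=\frac{d+1}{d}J_d$. So
$D_0^2=4h^2+1=(3d+2)/d$, and
\[
  \frac{(2J_d)^2}{D_0^2}=\frac{2d^2}{(d+1)(3d+2)} .
\]
As $D_0\ge1$, the second claim follows.
\end{proof}

With a broadcaster, \Refl{} thus has the best radius factor that any such
algorithm can guarantee in every round. In non-split networks, the diameter
factor of \Short{} exceeds the best possible one by a factor of at most
$\sqrt{(3d+2)/(3d+1)}<1+\frac1{6d}$. These statements concern guarantees for
single rounds. They are not lower bounds on the contraction rate of algorithms
with coordinates or memory.

\section{Conclusion}

Reflection centers give an optimal symmetric algorithm for networks with a
broadcaster. In every dimension, and over networks of arbitrary size, the best
contraction in $T$ rounds is the $T$-th power of Jung's constant. The lower
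bound of~\cite{AMS26} is therefore exact for the kind of graphs on which it was
proved. A better lower bound on the rate must use rounds in which the convex
hulls of some $d+1$ views have no common point.

For general non-split networks, the same scheme improves on BallMidpoint and
Centroid for every $d\ge2$, but a gap remains. In the plane, the optimal rate
of symmetric algorithms lies between $1/\sqrt3$ and $\sqrt3\sin20^\circ$, and
we do not know whether the lower value is attained. For $d\ge3$, we do not know
whether the one-round diameter bound of Theorem~\ref{thm:oneround} is exact.
Finally, for $d\notin\{1,2,8\}$, our results do not decide whether finite
broadcaster networks can force rates arbitrarily close to $J_d$ over infinitely
many rounds.

\end{document}
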